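# The exact constant in the dimension-free uniform law for logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of $\sqrt{n/r}$ times the uniform deviation between the empirical and population risks of ball-constrained logistic regression, when the effective rank $r$ satisfies $1\ll r\ll n$. The inputs may be non-Gaussian, and the dimension, the spectrum and the conditional law of the labels are arbitrary. The limit is given by a Parisi-type formula. For decaying spectra it is an elementary expression in the Brier score, and for Gaussian inputs its functional order parameter can be eliminated.

**MSC2020 Subject Classification:** Primary 62J12; secondary 60G15, 82D30

## 1 Introduction

Logistic regression forecasts a label $Y\in\{0,1\}$ from an input $X\in\mathbb R^p$ by $\sigma(\langle X,\theta\rangle)$, where $\sigma(z)=1/(1+e^{-z})$. Given independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)$, its empirical and population risks are
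$$
\mathcal R_n(\theta)=\frac1n\sum_{i=1}^n\phi\big((1-2Y_i)\langle X_i,\theta\rangle\big),\qquad \mathcal R(\theta)=\mathbb E\mathcal R_n(\theta),\qquad \phi(z)=\log(1+e^z).
$$
We study their largest discrepancy on the ball $B[R]=\{\|\theta\|\le R\}$. Let $\Sigma=\mathbb E[XX^\top]$. We normalize $\|\Sigma\|=1$, which amounts to rescaling $R$. The effective rank is then $r=\operatorname{tr}\Sigma$.

Nakakita (2024) proved that $\sup_{B[R]}|\mathcal R_n-\mathcal R|$ is at most of order $\sqrt{r/n}$ for inputs with the concentration property, whatever $p$ and the labels are. Nakakita (2025) showed, under isoperimetric conditions, that the one-sided supremum concentrates around its mean. The mean itself is controlled there by the Rademacher bound $2R\sqrt{r/n}$.

We ask what the deviation actually equals. Does it have a dimension-free first-order asymptotic? Which features of the distribution, other than the effective rank, determine it?

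We show that
$$
\sup_{\theta\in B[R]}|\mathcal R_n(\theta)-\mathcal R(\theta)|=(c_*+o_{\mathbb P}(1))\sqrt{r/n}
$$
throughout the regime $1\ll r\ll n$, and we identify $c_*$. It depends only on the limits of two objects: the trace-weighted spectral distribution of $\Sigma$, and the set of one-dimensional laws of the margins. When $\operatorname{tr}(\Sigma^2)=o(r)$, as for the matrix $\operatorname{diag}(1,1/2,\dots,1/p)$ in the experiments of Nakakita (2024), the answer is
$$
\sup_{B[R]}|\mathcal R_n-\mathcal R|\sim\max_{\theta\in B[R]}\sqrt{(R^2-\|\theta\|^2)\;\mathbb E\big(Y-\sigma(\langle X,\theta\rangle)\big)^2\;\frac rn}.
$$
In all cases $R/2\le c_*\le R$, and both factors are optimal. The proof reduces the empirical process to a subexponential family of spherical spin glasses.

### 1.1 Motivations

The effective rank does not distinguish a flat spectrum in dimension $r$ from a slowly decaying one in a much larger dimension. Bounds based on contraction also ignore the labels and the shape of the input distribution. The leading constant is the first place where these features can appear.

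In addition, sharp analyses of high-dimensional risks usually assume Gaussian inputs and $p\asymp n$. Here $p$ is unrestricted, and the trace may be carried partly or wholly by eigenvalues tending to zero.

### 1.2 Literature review

#### 1.2.1 Sharp asymptotics of empirical processes

For sample covariances, Koltchinskii and Lounici (2017) found the dimension-free order of the deviation, and Han (2022) obtained sharp constants for Gaussian data. Abbara et al. (2020) related Rademacher complexities to ground state energies by the replica method.

The closest work on non-quadratic losses that we know is Montanari and Zhou (2026). For standard Gaussian inputs, multi-index labels and $p\asymp n$, they conjecture a Parisi formula for extrema of empirical risks and characterize the values reached by message passing. They also relate a single-index model with large $n/p$ to a Gaussian process on the sphere. Yaakoubi et al. (2026) study how non-Gaussian inputs affect empirical risk minimizers. We know of no earlier exact asymptotic for the logistic uniform deviation in terms of the effective rank.

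#### 1.2.2 Spin glasses and Gaussian approximation

Chen and Sen (2017) and Jagannath and Tobasco (2017) give the ground state energy of spherical spin glasses. They also give the concavity criterion that we adapt in Theorem 3; see also Subag (2021). We use the multi-species Parisi formula of Bates and Sohn (2022) as a black box. Lindeberg's method for a soft maximum is due to Chatterjee (2005); related arguments appear in Chernozhukov et al. (2014) and Dembo et al. (2017).

Most projections of a high-dimensional vector are nearly Gaussian (Diaconis and Freedman, 1984; Bobkov et al., 2020), but a supremum also involves the exceptional ones. We handle these by combining three known ideas: covering a set of gradients (Chatterjee and Dembo, 2016), bounding entropy by Gaussian shifts (as in Latała, 2006), and an energy increment (Frieze and Kannan, 1999).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ for Orlicz norms. The radius $R>0$ is fixed. The dimension and the law of $(X,Y)$ depend on $n$, which we usually suppress. Constants $C$ depend only on $R$ and on $K$ below, while constants $C_\epsilon$ may also depend on a discretization at level $\epsilon$. Limits in $n$ are taken with $\epsilon$ fixed.

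### 1.4 Paper outline

Section 2 states the results, and Section 3 compares them with earlier bounds. Section 4 derives the main theorem from three propositions. Appendix A lists the quoted tools, and Appendix B contains the remaining proofs.

## 2 Main results

### 2.1 Assumptions

**Assumption 1.** We have $X=\Sigma^{1/2}Z$ with $\|\Sigma\|=1$ and $\mathbb E[ZZ^\top]=I_p$. For some $K$ independent of $n$:

1. $\|\langle Z,u\rangle\|_{\psi_2}\le K\|u\|$ for all $u$;
2. $\operatorname{Var}\langle AZ,Z\rangle\le K^4\|A\|_F^2$ for all symmetric $A$;
3. $r=\operatorname{tr}\Sigma\to\infty$ and $r/n\to0$.

Nothing is assumed about the law of $Y$ given $X$.

**Remark 1.** The concentration property assumed by Nakakita (2024) implies conditions 1 and 2, after a change of $K$. For condition 1, see Remark 1 there. For condition 2, apply the Hanson–Wright inequality of Adamczak (2015) to $Z-\mathbb EZ$ and use $\|\mathbb EZ\|\le1$.

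Let $\lambda_j$ be the eigenvalues of $\Sigma$, and set
$$
\mu_n=\frac1r\sum_j\lambda_j\delta_{\lambda_j},\qquad
\mathcal M_n=\Big\{\big(\operatorname{Law}((1-2Y)\langle X,\theta\rangle),\,t\big):\ t\ge0,\ \|\theta\|^2+t\le R^2\Big\}.
$$
Thus $\mathcal M_n$ records each attainable margin law together with the squared radius left unused. The laws with second moment at most $R^2$ form a compact space $\mathcal Q$ in the Wasserstein distance $W_1$, and $\mathcal M_n$ is a compact subset of $\mathcal Q\times[0,R^2]$.

**Assumption 2.** $\mu_n\to\mu$ weakly, and $\mathcal M_n$ converges to a compact set $\mathcal M$ in the Hausdorff distance.

By compactness, every sequence of models has a subsequence satisfying Assumption 2.

### 2.2 Main theorem

Let $\nu\in\mathcal Q$ and $|q|\le\rho$. Take $U\sim\nu$ and an independent centred Gaussian pair $(\zeta_1,\zeta_2)$ with variances $\rho$ and covariance $q$. Define
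$$
\mathcal B(q)=\mathcal B_{\nu,\rho}(q)=\mathbb E[\sigma(U+\zeta_1)\sigma(U+\zeta_2)].
$$
Gaussian integration by parts gives $\mathcal B'(q)=\mathbb E[\sigma'(U+\zeta_1)\sigma'(U+\zeta_2)]>0$. If $\nu$ is the margin law of $\theta$, then $\mathcal B_{\nu,0}(0)=\mathbb E(Y-\sigma(\langle X,\theta\rangle))^2$ is the Brier score of $\theta$.

For a nonzero finite measure $\mu$ with compact support in $[0,\infty)$, put
$$
\lambda_*=\lambda_*(\mu)=\max\operatorname{supp}\mu,\qquad m_\mu(b,k)=\int\frac{\mu(d\lambda)}{b+k\lambda}.
$$

**Definition 1.** Let
$$
\mathcal P_\mu(\nu,\rho,t)=\frac12\inf_{b,\kappa}\Big\{bt+\mathcal B(0)\,m_\mu(b,\kappa(0))+\int_0^\rho\big[\kappa(q)+\mathcal B'(q)\,m_\mu(b,\kappa(q))\big]dq\Big\}.\tag{1}
$$
The infimum is over $b>0$ and functions $\kappa(q)=\kappa(0)+\int_0^q\gamma\mathcal B'$, where $b+\kappa(0)\lambda_*>0$ and $\gamma:[0,\infty)\to[0,\infty)$ is bounded and nondecreasing.

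We record two elementary properties.

**(P1)** If $\rho>\lambda_*t$, then $\mathcal P_\mu=-\infty$. Indeed, take $\kappa\equiv-k$ and $b=k(\lambda_*+\delta)$ with $\delta$ small, and let $k\to\infty$.

**(P2)** $\mathcal P$ is upper semicontinuous along sequences $(\mu_j,\nu_j,\rho_j,t_j)\to(\mu,\nu,\rho,t)$ with $\limsup\lambda_*(\mu_j)\le\lambda_*(\mu)$. Indeed, a triple $(b,\kappa(0),\gamma)$ admissible for the limit is admissible for large $j$, and its value in (1) converges.

In particular, the following maximum is attained:
$$
c_*=\max\{\mathcal P_\mu(\nu,\rho,t):\ (\nu,t)\in\mathcal M,\ \rho\ge0\}.
$$

**Theorem 1.** Under Assumptions 1 and 2,
$$
\sqrt{\frac nr}\,\sup_{\theta\in B[R]}|\mathcal R_n(\theta)-\mathcal R(\theta)|\longrightarrow c_*\quad\text{in }L^2 .
$$
Both one-sided suprema have the same limit, and $R/2\le c_*\le R$.

### 2.3 Explicit forms of the constant

The first form covers, for example, every spectrum $\lambda_j=j^{-a}$ with $0<a\le1$.

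**Corollary 2 (Brier formula).** Suppose that Assumption 1 holds and $\operatorname{tr}(\Sigma^2)/\operatorname{tr}\Sigma\to0$. Then, in $L^2$,
$$
\sqrt{\frac nr}\,\sup_{B[R]}|\mathcal R_n-\mathcal R|-\max_{\theta\in B[R]}\sqrt{(R^2-\|\theta\|^2)\,\mathbb E\big(Y-\sigma(\langle X,\theta\rangle)\big)^2}\longrightarrow0 .
$$

*Proof.* It suffices to argue along subsequences satisfying Assumption 2. Here $\mu=\delta_0$, so (P1) forces $\rho=0$, and $\mathcal P_\mu(\nu,0,t)=\sqrt{t\,\mathbb E\sigma(U)^2}$. This function is continuous, so its maximum on $\mathcal M_n$ tends to its maximum on $\mathcal M$. ∎

For Gaussian inputs, the optimization over the function $\kappa$ can be solved for every spectrum and every label law. This uses a special property of the logistic link.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold with $Z$ standard Gaussian. Let $(\nu,t)\in\mathcal M$ and $\rho>0$. Let $q_*$ maximize $q/\mathcal B(q)$ on $[0,\rho]$, and set
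$$
\chi(q)=\mathcal B(q_*)/q_*\quad(q\le q_*),\qquad \chi(q)=\mathcal B'(q)\quad(q>q_*).
$$
Then
$$
\mathcal P_\mu(\nu,\rho,t)=\frac12\inf_{b>0}\Big\{bt+\int_0^\rho\ \inf_{k:\,b+k\lambda_*>0}\big[k+\chi(q)\,m_\mu(b,k)\big]\,dq\Big\}.\tag{2}
$$
In particular, if $\mu=\delta_1$ and $\rho\le t$, this equals $\sqrt{q_*\mathcal B(q_*)}+\int_{q_*}^\rho\sqrt{\mathcal B'(q)}\,dq$.

### 2.4 Idea of the proof

We split a parameter into three parts.

- The first lies along small eigenvalues. It barely moves the margins, so it acts linearly, and its contribution is the norm of a gradient. This produces the Brier score.
- The second ranges over a family of cardinality $e^{o(r)}$. Selecting it contributes nothing directly, but it uses up radius and determines the law $\nu$.
- The third adds to the margin an asymptotically independent Gaussian variable of variance $\rho$. On this part, the Gaussian approximation of the empirical process is a spherical spin glass whose covariance has derivative $\mathcal B$.

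A minimax argument then distributes the remaining squared radius $t$ over the spectrum and gives (1).

## 3 Discussions

For Gaussian inputs, $R=1$ and a fixed confidence level, the coefficient of $\sqrt{r/n}$ in Theorem 1 of Nakakita (2024) is about $28$. The Rademacher bound has coefficient $2R$. Theorem 1 lowers the universal asymptotic coefficient to $R$ and adds the universal lower bound $R/2$.

Neither factor can be improved. Take $\Sigma=\operatorname{diag}(1,1/2,\dots,1/p)$.

- Suppose that $Y$ is a fair coin independent of $X$. The Brier score is at most $1/4+\|\theta\|^2/16$. For $R\le2$, the maximum in Corollary 2 is therefore attained at $\theta=0$ and equals $R/2$.
- Suppose that $X$ is Gaussian and $Y=\mathbb 1\{\langle X,e_1\rangle>0\}$. For $R\ge1$, the choice $\theta=-\sqrt R\,e_1$ gives $c_*^2\ge(R^2-R)\,\mathbb E\sigma(\sqrt R|\zeta|)^2$ with $\zeta\sim\mathcal N(0,1)$. Hence $c_*/R\to1$ as $R\to\infty$.

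The effective rank does not determine the constant, even when the label law is fixed. Take Gaussian inputs, independent fair labels and $R=1$. The decaying spectrum above gives $c_*=1/2$. For an identity matrix of asymptotically equal trace, apply Theorem 3 with $\nu=\delta_0$ and $\rho=t=1$. Since $\mathcal B'\le1/16$ and $\mathcal B\ge1/4$ on $[0,1]$, we get $q_*=1$ and $c_*\ge(\mathbb E\sigma(\zeta)^2)^{1/2}>1/2$.

Unlike the earlier bounds, our results are asymptotic. They give no rate of convergence, and they do not cover growing $R$ or $r\asymp n$.

## 4 Proof of the main theorem

Multiplying $X$ and $Z$ by $1-2Y$ preserves Assumption 1. We make this replacement from now on, so the loss is $\phi(\langle X,\theta\rangle)$. We also take $\Sigma$ diagonal. Write
$$
\phi_w=\phi(\langle Z,w\rangle),\qquad\sigma_w=\sigma(\langle Z,w\rangle),\qquad D_n^\pm(R)=\sqrt{n/r}\,\sup_{B[R]}\pm(\mathcal R_n-\mathcal R).
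$$

### 4.1 Preliminary results

#### 4.1.1 Linearization and Gaussian approximation

Fix $\epsilon\in(0,1/2)$ with $\mu(\{\epsilon\})=0$. Let $\mathbb R^d$ be the span of the coordinates with $\lambda_j>\epsilon$, so that $d\le r/\epsilon$. For $w\in\mathbb R^d$, put $\|w\|_*^2=\sum_jw_j^2/\lambda_j$. Let
$$
\alpha_0=\mu([0,\epsilon]),\qquad \iota(\epsilon)=\int_{(\epsilon,1]}\frac\epsilon\lambda\,\mu(d\lambda)=\lim_n\frac{\epsilon d}r.
$$
Let $G$ be the continuous centred Gaussian process on $\mathbb R^d$ with covariance $\mathbb E[\phi_w\phi_{w'}]$. Define
$$
\Phi_{n,\epsilon}(R)=\mathbb E\sup_{\|w\|_*\le R}\Big\{\frac{G(w)}{\sqrt r}+\sqrt{\alpha_0\,(R^2-\|w\|_*^2)\,\mathbb E\sigma_w^2}\Big\}.
$$

**Proposition 4.** For large $n$ and $R'\in[R,2R]$,
$$
\operatorname{Var}D_n^\pm(R)\le C/r,\qquad \mathbb ED_n^\pm(R')-\mathbb ED_n^\pm(R)\le C(R'-R).
$$
Moreover,
$$
\limsup_n|\mathbb ED_n^\pm(R')-\Phi_{n,\epsilon}(R')|\le C\sqrt{(\epsilon+\iota(\epsilon))\log(1/\epsilon)}.\tag{3}
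$$

#### 4.1.2 Gaussian directions

**Proposition 5.** Let $Z\in\mathbb R^d$ satisfy $\mathbb E[ZZ^\top]=I_d$ and condition 2 of Assumption 1, with $d=d_n\to\infty$. There are sets $\mathcal K_n$ of $e^{o(d)}$ unit vectors with the following property.

Let $v_n,u_n,u_n'$ be bounded sequences such that $\operatorname{Law}\langle Z,v_n\rangle\to\nu$, the Gram matrix of $(u_n,u_n')$ tends to $Q$, and
$$
\max_{e\in\mathcal K_n\cup\{v_n\}}\big(|\langle e,u_n\rangle|+|\langle e,u_n'\rangle|\big)\to0 .
$$
Then $(\langle Z,v_n\rangle,\langle Z,u_n\rangle,\langle Z,u_n'\rangle)$ converges in law to $\nu\otimes\mathcal N(0,Q)$.

#### 4.1.3 Ground state energies

Put $\xi(q)=\int_0^q\mathcal B_{\nu,\rho}$. Up to an additive constant, $\xi(q)$ equals $\mathbb E[\phi(U+\zeta_1)\phi(U+\zeta_2)]$. By the Hermite expansion, $\xi$ is a power series with nonnegative coefficients on $[-\rho,\rho]$.

Let $H$ be the centred Gaussian process on $\{\|u\|^2=\rho\}$ with covariance $\xi(\langle u,u'\rangle)$. For $q=\langle u,u'\rangle$,
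$$
\mathbb E(H(u)-H(u'))^2=2\int_q^\rho\mathcal B=\mathbb E\big(\phi(U+\zeta_1)-\phi(U+\zeta_2)\big)^2\le\|u-u'\|^2.\tag{4}
$$

Let $\mathcal S$ be a finite set, and let $d_s/r\to\alpha_s>0$ for $s\in\mathcal S$. For nonnegative $\boldsymbol\rho=(\rho_s)$ with sum $\rho$, set
$$
T_{\boldsymbol\rho}=\Big\{u\in\prod_{s\in\mathcal S}\mathbb R^{d_s}:\ \|u_s\|^2=\rho_s\text{ for all }s\Big\}.
$$
If $\mathcal S$ is empty, then $\rho=0$ and $T_{\boldsymbol\rho}=\{0\}$.

**Proposition 6.** The limit $g(\nu,\boldsymbol\rho)=\lim r^{-1/2}\,\mathbb E\max_{T_{\boldsymbol\rho}}H$ exists. Let $\hat\mu=\alpha_0\delta_0+\sum_s\alpha_sl_s\delta_{l_s}\neq0$ with $l_s>0$ and $\alpha_0\ge0$. Then
$$
\mathcal P_{\hat\mu}(\nu,\rho,t)=\max\Big\{g(\nu,\boldsymbol\rho)+\sqrt{\alpha_0t_0\mathcal B(\rho)}\Big\},\tag{5}
$$
where the maximum is over $\rho_s,t_0\ge0$ with $\sum_s\rho_s=\rho$ and $t_0+\sum_s\rho_s/l_s\le t$. The maximum over the empty set is $-\infty$.

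### 4.2 Proof of Theorem 1

**(Step 1) Bounds on $c_*$.** Taking $\kappa=0$ in (1) gives $\mathcal P_\mu\le\sqrt{t\mathcal B(\rho)}\le R$.

For the lower bound, take $(\delta_0,R^2)\in\mathcal M$ and $\rho=R^2\int\lambda\,d\mu$. Then $\mathcal B(0)=1/4$, and the expression in braces in (1) is at least
$$
\int\Big[R^2(b+\kappa(0)\lambda)+\frac1{4(b+\kappa(0)\lambda)}\Big]\mu(d\lambda)\ge R.
$$
Thus $c_*\ge R/2$.

By the variance bound in Proposition 4, it remains to show that $\mathbb ED_n^\pm(R)\to c_*$.

**(Step 2) Discretizing the spectrum.** Fubini's theorem gives $\int_0^1\iota(\epsilon)\epsilon^{-1}d\epsilon\le1$, whereas $1/(\epsilon\log(1/\epsilon))$ is not integrable at zero. Hence there is a sequence of non-atoms $\epsilon\to0$ along which the right-hand side of (3) tends to zero. We use only such $\epsilon$.

Choose non-atoms $\epsilon=l_0<l_1<\dots<l_J$ of $\mu$ with $l_J\ge1$ and $l_s\le(1+\epsilon)l_{s-1}$. Block $s$ consists of the $d_s$ coordinates with $\lambda_j\in(l_{s-1},l_s]$. Then
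$$
d_s/r\to\alpha_s:=\int_{(l_{s-1},l_s]}\lambda^{-1}\mu(d\lambda).
$$
Put $\mathcal S=\{s\ge1:\alpha_s>0\}$ and $\mu^\epsilon=\alpha_0\delta_0+\sum_{s\in\mathcal S}\alpha_sl_s\delta_{l_s}$. We have $\lambda_*(\mu^\epsilon)\le(1+\epsilon)\lambda_*(\mu)$, and $\mu^\epsilon\to\mu$ as $\epsilon\to0$. The norm $\|w\|_\circ^2=\sum_{s=1}^J\|w_s\|^2/l_s$ satisfies
$$
\|w\|_\circ^2\le\|w\|_*^2\le(1+\epsilon)\|w\|_\circ^2.\tag{6}
$$

If $\mathcal S\ne\emptyset$, then $d\asymp r$, and we take $\mathcal K_n$ from Proposition 5 applied to the projection of $Z$ onto $\mathbb R^d$. If $\mathcal S=\emptyset$, we take $\mathcal K_n=\emptyset$. In that case every vector $u$ below is zero and Proposition 5 is not needed.

**(Step 3) Upper bound.** Let $\delta_n\to0$ sufficiently slowly. To each $w$ with $\|w\|_*\le R$ we assign a subspace $V$ as follows. Start with the span of the blocks outside $\mathcal S$, which has dimension $o(r)$. While some $e\in\mathcal K_n$ satisfies $|\langle e,w-P_Vw\rangle|>\delta_n$, enlarge $V$ by all the block components of $e$.

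Each enlargement increases $\|P_Vw\|^2$ by more than $\delta_n^2$, so there are at most $R^2/\delta_n^2$ of them. Thus $V$ has dimension $o(r)$ and belongs to a fixed family of $e^{o(r)}$ subspaces. Write $v=P_Vw$ and $u=w-v$. These vectors are orthogonal within each block, and $|\langle e,u\rangle|\le\delta_n$ for all $e\in\mathcal K_n$.

Partition $\{\|w\|_*\le R\}$ into $e^{o(r)}$ cells. On each cell, $V$ is fixed, while $v$ and each $\|u_s\|^2$ vary by at most $\delta_n$. The variances of $G(w)$ are bounded. By Gaussian concentration, restricting the supremum in $\Phi_{n,\epsilon}(R)$ to the best deterministic cell changes its expectation by $o(1)$.

Choose a point $v_n+u_n$ in that cell. Pass to a subsequence which realizes $\limsup_n\Phi_{n,\epsilon}(R)$ and along which
$$
\operatorname{Law}\langle Z,v_n\rangle\to\nu,\qquad\|u_{n,s}\|^2\to\rho_s,\qquad R^2-\|v_n\|_\circ^2\to t.
$$
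Put $\rho=\sum_s\rho_s$ and $t_0=t-\sum_s\rho_s/l_s$. By (6) and blockwise orthogonality, $t_0\ge0$, and $R^2-\|w\|_*^2\le t_0+o(1)$ on the cell.

For $w=v+u$ in the cell, let $\bar u$ be a nearest point of $T_{\boldsymbol\rho}$ to $u$, so that $\|\bar u-u\|=o(1)$. Apply Proposition 5 to arbitrary sequences of pairs in the cell, passing to subsequences on which their Gram matrices converge. Condition 1 of Assumption 1 supplies uniform integrability. Together with (4), this shows that, uniformly on the cell,
$$
\mathbb E\sigma_w^2=\mathcal B(\rho)+o(1),\qquad
\mathbb E(G(w)-G(w'))^2=\mathbb E(H(\bar u)-H(\bar u'))^2+o(1).\tag{7}
$$
Lemma 7 and Proposition 6 now give
$$
\limsup_n\Phi_{n,\epsilon}(R)\le g(\nu,\boldsymbol\rho)+\sqrt{\alpha_0t_0\mathcal B(\rho)}\le\mathcal P_{\mu^\epsilon}(\nu,\rho,t).
$$

By (6), the parameter $(1+\epsilon)^{-1/2}\Sigma^{-1/2}v_n$ has squared norm at most $\|v_n\|_\circ^2$. Hence $(\operatorname{Law}(U/\sqrt{1+\epsilon}),t)\in\mathcal M$ for $U\sim\nu$. Let $\epsilon\to0$ along a subsequence on which $(\nu,\rho,t)$ converges. The limit of $(\nu,t)$ lies in $\mathcal M$, so (P2) and (3) yield $\limsup_n\mathbb ED_n^\pm(R)\le c_*$.

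**(Step 4) Discretization does not lower the value.** Let $(\nu,\rho,t)$ now attain $c_*$. We claim that, for small $\epsilon$,
$$
c_*\le\mathcal P_{\mu^\epsilon}(\nu,\rho,t)+R\sqrt{\mu((0,\epsilon])}.\tag{8}
$$
If $\mu=\delta_0$, then $\mu^\epsilon=\mu$ and there is nothing to prove.

Otherwise take $\epsilon<\lambda_*(\mu)$, so that $\lambda_*(\mu^\epsilon)\ge\lambda_*(\mu)$. If $(b,\kappa)$ is admissible for $\mu^\epsilon$, then $(b+h,\kappa)$ is admissible for $\mu$ for every $h>0$. Since $\lambda/(b+k\lambda)$ increases in $\lambda$, for $k\ge\kappa(0)$ we have
$$
m_\mu(b+h,k)\le m_{\mu^\epsilon}(b,k)+\mu((0,\epsilon])/h.
$$
Insert this in (1), use $\mathcal B\le1$, and optimize over $h$ to obtain (8).

**(Step 5) Lower bound.** Let $(\boldsymbol\rho,t_0)$ attain the maximum in (5) for $\mathcal P_{\mu^\epsilon}(\nu,\rho,t)$. Choose $\theta_n$ with $\operatorname{Law}\langle X,\theta_n\rangle\to\nu$ and $\limsup\|\theta_n\|^2\le R^2-t$. Let $v_n$ be the projection of $\Sigma^{1/2}\theta_n$ onto $\mathbb R^d$, and put $R'=(1+\epsilon)R$.

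Pass to a subsequence which realizes $\liminf_n\Phi_{n,\epsilon}(R')$ and along which $\operatorname{Law}\langle Z,v_n\rangle\to\nu'$. Then $W_1(\nu,\nu')\le R\sqrt\epsilon$, and therefore
$$
|\mathcal B_{\nu',\rho}-\mathcal B_{\nu,\rho}|\le R\sqrt\epsilon\quad\text{on }[-\rho,\rho].\tag{9}
$$

Let $T'$ consist of those $u\in T_{\boldsymbol\rho}$ such that $|\langle u,e\rangle|\le\delta_n$ whenever $e$ belongs to $\mathcal K_n$ or is a block component of $v_n$. For uniform $u\in T_{\boldsymbol\rho}$, each of these $e^{o(r)}$ inner products is subgaussian with variance proxy $C_\epsilon/r$. Hence the measure of $T'$ tends to one if $\delta_n\to0$ slowly enough.

The law of $H$ is invariant under blockwise orthogonal maps. Composing $H$ with an independent Haar-distributed such map makes a chosen maximizer uniform on $T_{\boldsymbol\rho}$. So $\max_{T'}H=\max_{T_{\boldsymbol\rho}}H$ with probability tending to one. Both maxima have bounded variance, and consequently
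$$
r^{-1/2}\,\mathbb E\max_{T'}H\to g(\nu,\boldsymbol\rho).
$$

For $u\in T'$ and large $n$, (6) gives
$$
\|v_n+u\|_*^2\le(1+\epsilon)(R^2-t_0)+o(1)\le R'^2-t_0.
$$
Arguing as for (7) and using (9), we get, uniformly on $T'$,
$$
\mathbb E\sigma_{v_n+u}^2\ge\mathcal B_{\nu,\rho}(\rho)-R\sqrt\epsilon-o(1)
$$
and
$$
\mathbb E(H(u)-H(u'))^2\le\mathbb E\big(G(v_n+u)-G(v_n+u')\big)^2+R\sqrt\epsilon\,\|u-u'\|^2+o(1).
$$

Apply Lemma 7 to $H(u)$ and $G(v_n+u)+(R\sqrt\epsilon)^{1/2}\langle\mathbf z,u\rangle$, where $\mathbf z$ is an independent standard Gaussian vector. By the Cauchy–Schwarz inequality,
$$
\mathbb E\max_{T_{\boldsymbol\rho}}\langle\mathbf z,u\rangle\le\sum_s\sqrt{\rho_sd_s}\le R\sqrt{(1+\epsilon)r}.
$$
We conclude that
$$
\liminf_n\Phi_{n,\epsilon}(R')\ge g(\nu,\boldsymbol\rho)+\sqrt{\alpha_0t_0\mathcal B_{\nu,\rho}(\rho)}-C\epsilon^{1/4}=\mathcal P_{\mu^\epsilon}(\nu,\rho,t)-C\epsilon^{1/4}.
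$$
Combine this with (8) and Proposition 4, and let $\epsilon\to0$. This gives $\liminf_n\mathbb ED_n^\pm(R)\ge c_*$. ∎

## Appendix A On Gaussian and empirical processes

We use Gaussian concentration and the inequalities of Dudley, Sudakov–Fernique, Efron–Stein and Poincaré; see Boucheron et al. (2013).

Let $F$ be a centred Gaussian process on a subset of a ball of radius $C$ in $\mathbb R^d$, with $\|F(u)-F(u')\|_{L^2}\le\|u-u'\|$. Dudley's inequality gives
$$
\mathbb E\sup_{\|u-u'\|\le\delta}|F(u)-F(u')|\le C\delta\sqrt{d\log(1/\delta)},\qquad0<\delta\le1/2.\tag{10}
$$

**Lemma 7.** Let $F$ be as above with $d=O(r)$, and let $F'$ be a centred Gaussian process on the same set. Suppose that, uniformly,
$$
\mathbb E(F(u)-F(u'))^2\le\mathbb E(F'(u)-F'(u'))^2+o(1).
$$
Then $\mathbb E\sup F\le\mathbb E\sup F'+o(\sqrt r)$.

*Proof.* Fix $\delta$ and take a $\delta$-net, which has $e^{O(r)}$ points. On the net, add to $F'$ independent Gaussian variables of variance $o(1)$ so that its increments dominate those of $F$. This raises the expected maximum by $o(\sqrt r)$. Apply the Sudakov–Fernique inequality and (10), and let $\delta\to0$. ∎

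Write $\mathbb G_nf=n^{-1/2}\sum_i(f(Z_i)-\mathbb Ef(Z))$. Let $\mathcal F$ be a class with $\Delta=\sup_{\mathcal F}\|f\|_{\psi_2}$ and Talagrand functional $\gamma_2=\gamma_2(\mathcal F,\psi_2)$. Integrating the tail bound of Dirksen (2015) and Bednorz, as stated in Theorem 1.12 of Mendelson (2016), gives
$$
\mathbb E\sup_{f\in\mathcal F}|\mathbb G_nf^2|\le C\big(\Delta\gamma_2+\gamma_2^2/\sqrt n+\Delta^2\big).\tag{11}
$$

We finally state the Parisi formula in the notation of Section 4.1.3. For bounded nondecreasing $\gamma\ge0$, put $\Gamma(q)=\int_q^\rho\gamma\xi''$. For $a=(a_s)$ with $a_s>\Gamma(0)$, put
$$
P_\xi(a,\gamma)=\frac12\Big[\sum_s\rho_sa_s-\int_0^\rho\Gamma+\sum_s\alpha_s\Big(\frac{\xi'(0)}{a_s-\Gamma(0)}+\int_0^\rho\frac{\xi''}{a_s-\Gamma}\Big)\Big].
$$

**Theorem 8** (Bates and Sohn, 2022, Theorem 1.3). Let $N=\sum_sd_s\to\infty$, $d_s/N\to\alpha_s>0$ and $\rho_s>0$. Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Let $du$ be the uniform probability measure on $T_{\boldsymbol\rho}$. Then, for $\beta>0$,
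$$
f_\beta(\xi):=\lim\frac1{\beta N}\,\mathbb E\log\int e^{\beta\sqrt NH(u)}du=\inf_{a,\ \gamma\le\beta}\Big\{P_\xi(a,\gamma)-\frac1{2\beta}\sum_s\alpha_s\log\frac{e\beta\rho_sa_s}{\alpha_s}\Big\}.\tag{12}
$$

This is their formula for the covariance function $\beta^2\xi(\sum_s\rho_sq^s)$, which is convex on $[0,1]^{\mathcal S}$. In their (1.14), use $\sum_s\rho_s\Phi^s$ as the integration variable, and set $\gamma=\beta\zeta([0,\cdot])$ and $b^s=\beta\rho_sa_s/\alpha_s$. Their normalized finite-$N$ covariance differs from ours by a uniform $o(1)$, which does not affect the limit.

## Appendix B Proofs of the technical results

### B.1 Proof of Proposition 4

Put $\tau=\sqrt{r/n}$, which tends to zero.

**(Step 1) Product processes.** The ellipsoid $\mathcal E=\Sigma^{1/2}B[2R]$ has Gaussian width at most $2R\sqrt r$. Consider the functions
$$
\sigma_w\pm\langle Z,e\rangle\quad\text{and}\quad\sigma_{w'}-\sigma_w\pm\langle Z,e\rangle,\qquad w,w',e\in\mathcal E.
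$$
They depend on $(w,w',e)$ in a $C$-Lipschitz way for the $\psi_2$ norm. By the majorizing measure theorem, these classes have $\gamma_2\le C\sqrt r$. Polarization and (11) give
$$
\mathbb E\sup_{w,e\in\mathcal E}|\mathbb G_n(\sigma_w\langle Z,e\rangle)|\le C\sqrt r,\tag{13}
$$
$$
\mathbb E\sup_{\substack{w,w',e\in\mathcal E\\ \|w-w'\|,\,\|e\|\le2R\sqrt\epsilon}}|\mathbb G_n((\sigma_{w'}-\sigma_w)\langle Z,e\rangle)|\le C(\sqrt\epsilon+\tau)\sqrt r.\tag{14}
$$
By (13), the Lipschitz constant of $\theta\mapsto\mathbb G_n\phi_{\Sigma^{1/2}\theta}$ on $B[2R]$ has mean at most $C\sqrt r$. This proves the assertion about $R'-R$.

Applied to linear functions, (11) also gives $\mathbb E\|n^{-1}\sum_iX_iX_i^\top\|\le C$. Let $\hat\theta$ attain $D_n^\pm(R)$, and let $X_i'$ be independent copies of $X_i$. The one-sided Efron–Stein inequality yields
$$
r\operatorname{Var}D_n^\pm(R)\le\frac1n\sum_i\mathbb E\langle X_i-X_i',\hat\theta\rangle^2\le C.
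$$

**(Step 2) Linearization.** Choose a finite set $\mathcal W\subset\{\|w\|_*\le R'\}$ with $\log|\mathcal W|\le Cd\log(1/\epsilon)$ and the following property. Every $w$ in this ellipsoid has some $w'\in\mathcal W$ with $\|w-w'\|_*\le\epsilon$ and $\|w'\|_*\le\|w\|_*$. An $\epsilon/2$-net containing zero works, because we may first move $w$ towards zero by $\epsilon/2$.

Let $X^\flat$ collect the coordinates of $X$ with $\lambda_j\le\epsilon$, and put $R_w=(R'^2-\|w\|_*^2)^{1/2}$. If $\theta^\flat$ is supported on those coordinates and $\|\theta^\flat\|\le R_w$, then $e=\Sigma^{1/2}\theta^\flat$ has norm at most $2R\sqrt\epsilon$. Also,
$$
\phi_{w+e}-\phi_w-\sigma_w\langle Z,e\rangle=\int_0^1(\sigma_{w+se}-\sigma_w)\langle Z,e\rangle\,ds.
$$
By (13) and (14), $\sqrt r\,D_n^\pm(R')$ is therefore within $C(\sqrt\epsilon+\tau)\sqrt r$ in $L^1$ of
$$
\max_{w\in\mathcal W}\big\{\pm\mathbb G_n\phi_w+R_w\|\mathbb G_n(\sigma_wX^\flat)\|\big\}.\tag{15}
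$$

**(Step 3) Lindeberg's method.** Let $h(y)=(\epsilon^2r+\|y\|^2)^{1/2}$ and $\beta=\epsilon^{-3}\sqrt r$. Define
$$
F(x,y)=\beta^{-1}\log\sum_{w\in\mathcal W}\exp\big(\beta x_w+\beta R_wh(y_w)\big).
$$
This is within $C\epsilon\sqrt r$ of $\max_w\{x_w+R_w\|y_w\|\}$.

Let $(x,y)$ be either the centred version of $\pm n^{-1/2}(\phi_w,\sigma_wX^\flat)_{w\in\mathcal W}$ or a centred Gaussian vector with the same covariance. In both cases, for $\|e\|\le1$,
$$
\|x_w\|_{\psi_2}+\|\langle y_w,e\rangle\|_{\psi_2}\le C/\sqrt n,\qquad\big\|\|y_w\|^2\big\|_{\psi_1}\le\sum_j\|y_{w,j}\|_{\psi_2}^2\le C\tau^2.
$$

Fix a deterministic point $(x^0,y^0)$, and let $\langle\cdot\rangle_0$ denote the average over $\mathcal W$ with the weights defining $F(x^0,y^0)$. Then
$$
\beta\big[F(x^0+x,y^0+y)-F(x^0,y^0)\big]=\log\langle e^{A}\rangle_0,\qquad A_w=L_w+Q_w.
$$
Here $L_w=\beta(x_w+R_w\langle\nabla h(y_w^0),y_w\rangle)$, and $Q_w$ is the Taylor remainder. Put $Q_w^{(2)}=\frac12\beta R_w\nabla^2h(y_w^0)[y_w,y_w]$. Since $\|\nabla h\|\le1$, $\|\nabla^2h\|\le C_\epsilon/\sqrt r$ and $\|\nabla^3h\|\le C_\epsilon/r$, we have
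$$
\|L_w\|_{\psi_2}\le C_\epsilon\tau,\qquad\|Q_w\|_{\psi_1}\le C_\epsilon\tau^2,\qquad\mathbb E|Q_w-Q_w^{(2)}|\le C_\epsilon\tau^3.
$$

On $[0,1]$, the third derivative of $s\mapsto\log\langle e^{sA}\rangle_0$ is bounded in absolute value by $8\langle|A|^3e^{|A|}\rangle_0\langle e^{|A|}\rangle_0$. For small $\tau$, the Cauchy–Schwarz and Jensen inequalities bound the mean of this quantity by $C_\epsilon\tau^3$. Hence, uniformly in $(x^0,y^0)$,
$$
\mathbb E\log\langle e^A\rangle_0=\mathbb E\langle Q^{(2)}\rangle_0+\tfrac12\mathbb E\big[\langle L^2\rangle_0-\langle L\rangle_0^2\big]+O(C_\epsilon\tau^3).
$$
The two main terms depend only on the covariance of $(x,y)$. Replacing the $n$ summands by Gaussian vectors, one at a time, therefore changes $\mathbb EF$ by at most $C_\epsilon n\tau^3/\beta=o(\sqrt r)$.

**(Step 4) The Gaussian norms.** Let $\bar y_w$ be the Gaussian counterpart of $\mathbb G_n(\sigma_wX^\flat)$. Its covariance is at most $\epsilon I$. We have $\mathbb E\|X^\flat\|^2=r\mu_n([0,\epsilon])$ and $\operatorname{Var}\|X^\flat\|^2\le K^4r$. Thus, uniformly in $w$,
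$$
\mathbb E\|\bar y_w\|^2=\mathbb E[\sigma_w^2\|X^\flat\|^2]-\|\mathbb E[\sigma_wX^\flat]\|^2=r\big(\alpha_0\mathbb E\sigma_w^2+o(1)\big).
$$
Gaussian concentration gives
$$
\mathbb E\max_{w\in\mathcal W}\Big|\|\bar y_w\|-(\mathbb E\|\bar y_w\|^2)^{1/2}\Big|\le C\sqrt{\epsilon d\log(1/\epsilon)},
$$
and $\epsilon d/r\to\iota(\epsilon)$.

Adding $\zeta\,\mathbb E\phi_w$, with $\zeta$ an independent standard Gaussian, turns the Gaussian counterpart of $\mathbb G_n\phi_w$ into $G(w)$ at a cost $O(1)$. Finally, we pass from $\mathcal W$ to the whole ellipsoid. By (10), the inequality $R_{w'}\ge R_w$ and the bound $\|\sigma_w-\sigma_{w'}\|_{L^2}\le\epsilon$, this costs at most $C\sqrt{\epsilon r\log(1/\epsilon)}$. Collecting the errors proves (3). ∎

### B.2 Proof of Proposition 5

Define
$$
\Lambda(w)=e^{\|w\|^2/2}\,\mathbb Ee^{i\langle Z,w\rangle},\qquad\Psi(w)=\mathbb E\big[(Z-iw)e^{i\langle Z,w\rangle}\big].
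$$
Then $\nabla\Lambda=ie^{\|w\|^2/2}\Psi$. We show that the range of $\Psi$ on a large ball has small entropy.

For a complex random variable $f$, isotropy and condition 2 give, by duality,
$$
\|\mathbb E[Zf]\|\le\|f\|_{L^2},\qquad\|\mathbb E[(ZZ^\top-I)f]\|_F\le K^2\|f\|_{L^2}.\tag{16}
$$
The Jacobian of $\Psi$ is
$$
i\,\mathbb E[(ZZ^\top-I)e^{i\langle Z,w\rangle}]+w\,\mathbb E[Z^\top e^{i\langle Z,w\rangle}].
$$
Its Frobenius norm is thus at most $K^2+\|w\|$. Also $\|\Psi(w)\|\le1+\|w\|$.

Let $s=\log d/(2d)$, $W\sim\mathcal N(0,sI_d)$, and $\|w\|\le L:=(\log d)^{1/4}$. Integrating over $W$ gives
$$
\mathbb E\Psi(w+W)=\mathbb E\big[((1+s)Z-iw)\,e^{i\langle Z,w\rangle-s\|Z\|^2/2}\big].
$$
Condition 2 with $A=I$ implies $\|e^{-s\|Z\|^2/2}-d^{-1/4}\|_{L^2}\le K^2s\sqrt d/2$. By (16),
$$
\|\mathbb E\Psi(w+W)-d^{-1/4}\Psi(w)\|\le C(\log d)^{5/4}/\sqrt d.
$$
The Gaussian Poincaré inequality bounds the total variance of $\Psi(w+W)$ by
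$$
s\,\mathbb E(K^2+\|w+W\|)^2\le C(\log d)^2/d.
$$
Consequently,
$$
\mathbb E\|d^{1/4}\Psi(w+W)-\Psi(w)\|^2\le C(\log d)^3/\sqrt d.
$$

Put $\delta=d^{-1/5}$ and $A_w=\{y:\|d^{1/4}\Psi(y)-\Psi(w)\|\le\delta\}$. For large $d$, Markov's inequality gives $\mathbb P(w+W\in A_w)\ge1/2$. A change of measure and the Cauchy–Schwarz inequality then give
$$
\mathbb P(W\in A_w)\ge\tfrac14e^{-L^2/s}.
$$
If $\|\Psi(w)-\Psi(w')\|>2\delta$, then $A_w$ and $A_{w'}$ are disjoint. So $\Psi(B[L])$ has a $2\delta$-net with at most $4\exp(2d/\sqrt{\log d})$ points. Let $\mathcal K_n$ consist of the normalized nonzero real and imaginary parts of these points.

Suppose that $v,u$ are bounded sequences and $\max_{e\in\mathcal K_n}|\langle e,u\rangle|\to0$. Then $\langle\Psi(w),u\rangle\to0$ uniformly on the segment from $v$ to $v+u$, so $\Lambda(v+u)-\Lambda(v)\to0$. Apply this with $v=av_n$ and $u=bu_n+b'u_n'$, for fixed real $a,b,b'$. Since $\langle v,u\rangle\to0$, we obtain
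$$
\mathbb Ee^{i\langle Z,v+u\rangle}=e^{-\|u\|^2/2}\,\mathbb Ee^{i\langle Z,v\rangle}+o(1).
$$
Lévy's continuity theorem completes the proof. ∎

### B.3 Proof of Proposition 6

**(Step 1) The zero-temperature limit.** We show that
$$
g(\nu,\boldsymbol\rho)=\inf_{a,\gamma}P_\xi(a,\gamma).\tag{17}
$$
A block with $\rho_s=0$ affects neither side, as we may send $a_s\to\infty$. If $\rho=0$, both sides vanish. So assume that all $\rho_s>0$. Multiplying every $\alpha_s$ by $c$ multiplies both sides by $\sqrt c$. We may therefore assume $\sum_s\alpha_s=1$ and replace $r$ by $N$.

Let $\xi_M$ be the truncation of $\xi$ at degree $M$, and let $H_M$ be the corresponding process. Put $\eta_M=\xi'(\rho)-\xi_M'(\rho)$, which tends to zero. We can write $H$ as $H_M$ plus an independent centred process. The Jensen and Sudakov–Fernique inequalities give
$$
\mathbb E\max H_M\le\mathbb E\max H\le\mathbb E\max H_M+\sqrt{\eta_M\rho N}.\tag{18}
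$$
By homogeneity and a covering bound, every $\delta$-ball in $T_{\boldsymbol\rho}$ has measure at least $(\delta/C)^N$. Hence (10) yields
$$
f_\beta(\xi_M)\le\liminf\frac{\mathbb E\max H_M}{\sqrt N}\le\limsup\frac{\mathbb E\max H_M}{\sqrt N}\le f_\beta(\xi_M)+C\delta\sqrt{\log(1/\delta)}+\frac{\log(C/\delta)}\beta.\tag{19}
$$

For the upper bound, fix $(a,\gamma)$ admissible for $\xi$. It is also admissible for $\xi_M$. Use it in (12), and let $\beta\to\infty$, $\delta\to0$ and $M\to\infty$, in this order. By (18) and (19),
$$
\limsup N^{-1/2}\,\mathbb E\max H\le P_\xi(a,\gamma).
$$

For the lower bound, let $\beta\ge2$ and choose $(a,\gamma)$ within $1/\beta$ of the infimum (12) for $\xi_M$. We have $f_\beta(\xi_M)\le\sqrt\rho$ by (4) and the Sudakov–Fernique inequality. Since $\Gamma\le\beta$, we also have $2P_{\xi_M}\ge\sum_s\rho_sa_s-\rho\beta$. It follows that $\sum_s\rho_sa_s=O(\beta)$, and hence
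$$
P_{\xi_M}(a,\gamma)\le f_\beta(\xi_M)+O(\log\beta/\beta),
$$
uniformly in $M$.

Put $h=\beta\eta_M+\sqrt{\eta_M}$. Passing from $\xi_M$ to $\xi$ increases $\Gamma$ by an amount between $0$ and $\beta\eta_M$. Adding $h$ to every $a_s$ therefore gives
$$
P_\xi(a+h,\gamma)\le P_{\xi_M}(a,\gamma)+\tfrac12(\rho h+\sqrt{\eta_M}).
$$
Use (18) and (19), and let $M\to\infty$ and then $\beta\to\infty$. This proves (17).

**(Step 2) Optimizing the radii.** If the constraint set in (5) is empty, then $\rho>\lambda_*(\hat\mu)t$ and (P1) applies. Otherwise, by (17), the right-hand side of (5) is
$$
\max_{\boldsymbol\rho,t_0}\ \inf_{a,\gamma,\,a_0>0}\Big\{P_\xi(a,\gamma)+\frac12\Big(a_0t_0+\frac{\alpha_0\mathcal B(\rho)}{a_0}\Big)\Big\}.
$$
The total $\rho$, and hence $\xi$, is fixed. The objective is affine in $(\boldsymbol\rho,t_0)$, which ranges over a compact polytope, and it is convex in $(a,\gamma,a_0)$. The minimax theorem of Fan (1953) allows us to exchange the maximum and the infimum.

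Linear programming duality gives
$$
\max_{\boldsymbol\rho,t_0}\Big\{\sum_sa_s\rho_s+a_0t_0\Big\}=\min\{k\rho+bt:\ b\ge a_0,\ k+b/l_s\ge a_s\text{ for all }s\}.
$$
The remaining terms are nonincreasing in $a_0$ and $a_s$, so we may take $a_0=b$ and $a_s=k+b/l_s$.

Set $\kappa=k-\Gamma$. Then $k\rho-\int_0^\rho\Gamma=\int_0^\rho\kappa$ and $\alpha_s/(a_s-\Gamma)=\alpha_sl_s/(b+\kappa l_s)$. The constraints become $b>0$ and $b+\kappa(0)\lambda_*(\hat\mu)>0$. The resulting infimum is (1) for $\hat\mu$. ∎

### B.4 Proof of Theorem 3

**(Step 1) The function $(\mathcal B')^{-1/2}$ is concave.** Whatever the labels are, $|U|$ is distributed as the absolute value of an $\mathcal N(0,x)$ variable for some $x\ge0$. Since $\sigma'$ is even, $\mathcal B'$ depends only on the law of $|U|$. We may therefore take $U\sim\mathcal N(0,x)$ in this step.

The product formula for the hyperbolic cosine gives
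$$
4\sigma'(z)=\prod_{j\ge1}\Big(1+\frac{z^2}{\pi^2(2j-1)^2}\Big)^{-2}=\mathbb Ee^{-\omega z^2/2},
$$
where $\omega\ge0$ is a weighted sum of independent gamma variables. This is the Pólya–Gamma representation (Polson et al., 2013). With an independent copy $\omega'$ and $s=x+\rho$, a Gaussian integral yields
$$
16\mathcal B'(q)=\mathbb E[h(q)^{-2}],\qquad h(q)=\big((1+s\omega)(1+s\omega')-\omega\omega'(x+q)^2\big)^{1/4}.
$$
Each $h$ is positive and concave on $[0,\rho]$. The map $h\mapsto(\mathbb Eh^{-2})^{-1/2}$ is increasing, and it is concave by the reverse Minkowski inequality. Hence $(\mathcal B')^{-1/2}$ is concave.

**(Step 2) Lower bound.** If $\lambda_*=0$, both sides of (2) are $-\infty$, so assume $\lambda_*>0$. The function $\mathcal B(q)-q\mathcal B'(q)$ is positive at zero and strictly decreasing on $[0,\rho]$. Thus $q_*$ is unique and positive, and $\chi$ is continuous and nondecreasing. Moreover $\int_0^q\chi\le\mathcal B(q)$, with equality for $q\ge q_*$.

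For admissible $(b,\kappa)$, the function $f=m_\mu(b,\kappa(\cdot))$ is nonincreasing. Integration by parts gives
$$
\mathcal B(0)f(0)+\int_0^\rho\mathcal B'f-\int_0^\rho\chi f=-\int_0^\rho\Big(\mathcal B(q)-\int_0^q\chi\Big)df(q)\ge0.\tag{20}
$$
This proves "$\ge$" in (2). Equality holds in (20) whenever $\kappa$ is constant on $[0,q_*]$.

**(Step 3) Upper bound.** Fix $b>0$ and $k_0>-b/\lambda_*$. Let $\kappa(q)$ minimize $k+\chi(q)m_\mu(b,k)$ over $k\ge k_0$. We check that this pointwise minimizer is admissible.

Put $M_j(k)=\int\lambda^{j-1}(b+k\lambda)^{-j}\mu(d\lambda)$, so that $M_j'=-jM_{j+1}$. The function $\kappa$ is continuous and nondecreasing. It is constant on an interval $[0,q_1]$ with $q_1\ge q_*$, and it satisfies $\mathcal B'(q)M_2(\kappa(q))=1$ on $(q_1,\rho]$. Differentiating this identity gives
$$
\gamma(q):=\frac{\kappa'(q)}{\mathcal B'(q)}=-\big((\mathcal B')^{-1/2}\big)'(q)\cdot\frac{M_2^{3/2}}{M_3}(\kappa(q)).
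$$
The first factor is nonnegative, and it is nondecreasing by Step 1. The logarithmic derivative of $M_2^{3/2}/M_3$ is $3(M_4/M_3-M_3/M_2)$, which is nonnegative by the Cauchy–Schwarz inequality. Both factors are bounded.

Extend $\gamma$ by zero on $[0,q_1]$ and by a constant beyond $\rho$. It is bounded and nondecreasing, so $\kappa$ is admissible, and (20) is an equality. Letting $k_0\downarrow-b/\lambda_*$ and using monotone convergence proves (2).

For $\mu=\delta_1$, the inner infimum in (2) is $2\sqrt{\chi(q)}-b$. If $\rho\le t$, letting $b\to0$ gives $\int_0^\rho\sqrt\chi$, which is the last assertion. ∎
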